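# The Critical Initial Valuation of the Batch Minority Game Vanishes as α → 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the batch minority game with two random binary strategies per agent, when all $N$ agents start from the same valuation difference $q_0>0$. We let $N\to\infty$ before $t\to\infty$, and consider small values of the relative number $\alpha$ of information states. Generating functional analysis has placed the boundary of the high-volatility regime at $q_0\approx0.242$. We prove that the boundary tends to zero with $\alpha$, and is in leading order $q_c=\sqrt{2\alpha}\,L^{3/2}/\ln L$, where $L=\ln(1/\pi\alpha)$. For every $q_0\ge(1+\varepsilon)q_c$ the volatility never exceeds $L$. For all but a vanishing fraction of the values $q_0\le(1-\varepsilon)q_c$ it settles at $(1+o(1))/\sqrt{\pi\alpha}$. There is a second threshold, $q_*=\sqrt{\alpha/2}\,L^{3/2}$. For $q_0\ge(1+\varepsilon)q_*$ the stationary volatility is $O(\alpha^{1/2}L^4)$. Below $q_*$ lies a regime governed by the Ricker map. Whenever that map has a hyperbolic attracting cycle, we obtain the limiting volatility exactly for most $q_0$.

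## I. Introduction

In the minority game [1], $N$ agents repeatedly choose between two actions in response to one of $p=\alpha N$ public signals, and the smaller group wins. When $\alpha$ is small the agents may herd, and the volatility $\sigma$ of the total bid then grows like $\alpha^{-1/2}$ [2]. Below $\alpha_c\approx0.3374$ [3] the outcome depends on how the agents value their strategies at the start. One would like to know how much initial preference is needed to prevent herding.

Heimel and Coolen [4] addressed this question for the batch game with a common initial valuation $q_0$ (see also [5]). For $\alpha\to0$ they found stationary solutions with $\sigma=O(\alpha^{-1/2})$ and with $\sigma=O(\alpha^{1/2})$, whose prefactors had to be taken from simulations. After modelling the transient by a Gaussian shift of the valuations, they found that the first solution requires $q_0\le(2\pi e)^{-1/2}\approx0.242$. They proposed this number as the critical valuation.

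Marsili and Challet [6] used the confinement of the valuations to a $p$-dimensional affine space, and showed within a continuous-time theory that initial bias stabilises the market. Galla and Sherrington [7] gave approximations to the volatility of oscillating states. Wong and co-workers [8,9] reduced the game with few signals and widely scattered initial biases to low-dimensional maps. For linear pay-offs they found a transition at a finite rescaled variance of the biases. Chaotic interval maps also arise from learning in congestion games [10]. We know of no earlier work that determines which state the batch game reaches from a common valuation at small $\alpha$.

In this paper we control the transient rigorously, for $N\to\infty$ and small fixed $\alpha$. We show that the accumulated bid follows an explicit map, with an error bound that does not deteriorate in time. This locates the critical valuation at $q_c\sim\sqrt{2\alpha}\,L^{3/2}/\ln L$, apart from a small exceptional set of $q_0$ below it. In particular, every fixed $q_0>0$, including those below $0.242$, gives a stationary volatility that vanishes as $\alpha\to0$. We also obtain the prefactor of the high-volatility state, and find a third regime, with volatility of order one, between the two described in [4]. We do not use the generating functional or any stationarity ansatz.

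## II. Model Definitions

Let $p=\lfloor\alpha N\rfloor$. Agent $i$ holds two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$, all entries being independent and uniform. Put $\omega_i=(R_{i1}+R_{i2})/2$ and $\xi_i=(R_{i1}-R_{i2})/2$. In the normalisation of [4], the batch game is

$$q_i(t+1)=q_i(t)-\frac{2}{\sqrt N}\,\xi_i\cdot A(t),\qquad A(t)=\frac1{\sqrt N}\sum_j[\omega_j+s_j(t)\xi_j],\tag{1}$$

where $s_j(t)=\operatorname{sgn}q_j(t)$ and $\operatorname{sgn}0=1$. Throughout, $q_i(0)=q_0>0$ for all $i$. The volatility at time $t$ is given by

$$\sigma_t^2=\frac1p\sum_\mu A^\mu(t)^2-\Big(\frac1p\sum_\mu A^\mu(t)\Big)^2 .$$

As in [4], the limit $N\to\infty$ comes first, at fixed $\alpha$ and $q_0$. A statement holds *for all $t$* if, for each fixed $T$, it holds for all $t\le T$ with probability tending to one. A bound on the *stationary volatility* $\sigma^2$ means that $T^{-1}\sum_{t<T}\sigma_t^2$ obeys the bound with probability tending to one, for each fixed $T\ge T_0(\alpha,q_0)$.

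We use the parameters

$$L=\ln\frac1{\pi\alpha},\qquad \rho=\frac{q_0}{\sqrt{2\alpha L}},\qquad a=\frac L\rho=\frac{\sqrt{2\alpha}\,L^{3/2}}{q_0}.$$

The two thresholds correspond to $a=\ln L$ and $a=2$:

$$q_c=\frac{\sqrt{2\alpha}\,L^{3/2}}{\ln L},\qquad q_*=\frac{\sqrt{2\alpha}\,L^{3/2}}{2}.$$

For an integer $k\ge0$, *window $k$* is the interval of values $q_0$ with $k<\rho\le k+1$. About $L/\ln L$ windows lie below $q_c$.

**Theorem.** *Let $0<\varepsilon<1$. The following hold for all $\alpha<\alpha_0(\varepsilon)$.*

*(i) If $q_0\ge(1+\varepsilon)q_c$, then $\sigma_t\le4e^a\le L$ for all $t$.*

*(ii) Every window contained in $(0,(1-\varepsilon)q_c]$ has a non-random subset, of relative Lebesgue measure at least $1-\varepsilon$, on which*
$$|\pi\alpha\,\sigma_t^2-1|\le\alpha^{1/4}\qquad\text{for all }t\ge L .$$

*(iii) If $q_0\ge(1+\varepsilon)q_*$, then $\sigma^2\le40\,\varepsilon^{-1}\alpha L^8$.*

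*(iv) Let $a_0>2$ be such that the Ricker map $F(n)=ne^{a_0(1-n)}$ has a hyperbolic attracting cycle, and let $S(a_0)$ be the mean of $(1-n)^2$ over that cycle. If also $\alpha<\alpha_0(\varepsilon,a_0)$, then $|\sigma^2-S(a_0)|\le\varepsilon$ on a non-random subset of window $\lfloor L/a_0\rfloor$ of relative measure at least $1-\varepsilon$.*

For example, when $2<a_0\le2.5$ the Ricker map has a hyperbolic attracting two-cycle [11]. Substitution shows that its points are $1\pm s$, where $s>0$ solves $s=\tanh(a_0s/2)$. The limiting volatility in (iv) is then $s$. Thus the threshold $q_*$ in (iii) is also sharp in leading order.

Below, $C$ denotes constants independent of $N$, $t$, $\alpha$ and $q_0$, and $\alpha$ is always assumed small enough.

## III. Disorder Averaging

Put $g_i=\sqrt2\,\xi_i$, and introduce the accumulated bid $u(t)=\sqrt{2/N}\sum_{\tau<t}A(\tau)\in\mathbb R^p$. Then $q_i(t)=q_0-g_i\cdot u(t)$. We write $P_N$ for the average over $g_1,\dots,g_N$, and $P$ for the expectation over an independent copy $g$. With the half-space $H_t=\{g:g\cdot u(t)>q_0\}$, equation (1) becomes

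$$u(t+1)=u(t)+b-2P_N[g\mathbf 1_{H_t}],\qquad b=\frac{\sqrt2}{N}\sum_jR_{j1},\qquad u(0)=0.\tag{2}$$

By the law of large numbers, $|b|^2\to2\alpha$. The entries of $g$ have unit variance and moment generating function $\cosh^2(z/\sqrt2)\le e^{z^2/2}$. Hence

$$P(g\cdot u>z)\le e^{-z^2/2|u|^2}\qquad(z>0).\tag{3}$$

If $g$ were Gaussian, $2P[g\mathbf 1_{H_t}]$ would equal $\psi(|u(t)|)\hat u(t)$, where hats denote unit vectors and

$$\psi(z)=\sqrt{2/\pi}\;e^{-q_0^2/2z^2}.$$

Lemmas 1 and 3 in the appendices show that the same holds for binary strategies as $N\to\infty$. Lemma 2 bounds the cost of replacing $P_N$ by $P$, for all half-spaces at once.

We now rescale, putting $x_t=u(t)/\sqrt{2\alpha}$, $r_t=|x_t|$, $v_t=x_{t+1}-x_t$ and $\hat x_0=\hat b$. The function $\psi$ turns into

$$m(r)=\exp\Big[\frac L2\Big(1-\frac{\rho^2}{r^2}\Big)\Big],\qquad m(0)=0 .$$

By (3), $P(H_t)\le\sqrt{\pi\alpha}\,m(r_t)$. The three lemmas therefore give, for all $t$ and $t'$,

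$$v_t=\hat b-m(r_t)\hat x_t+\zeta_t,\tag{4}$$

$$|\zeta_t|\le C\big[\alpha^{1/4}L\sqrt{m(r_t)}+\alpha^{1/2}L^{3/2}\big]\le\min\{\alpha^{1/5}(1+m(r_t)),\;C'L\},\tag{5}$$

$$|\zeta_t-\zeta_{t'}|\le C\big[L\sqrt{P(H_t\triangle H_{t'})}+\alpha^{1/2}L^{3/2}\big].\tag{6}$$

Terms that vanish as $N\to\infty$ have been absorbed into $\alpha^{1/2}L^{3/2}$.

Reversing entry $\mu$ of all strategies reverses $A^\mu(t)$ and leaves the valuations unchanged. Different components of $A(t)$ are thus uncorrelated, and $p^{-1}\sum_\mu A^\mu(t)$ has mean square $p^{-2}\mathbb E|A(t)|^2\to0$. Consequently $\sigma_t-|v_t|\to0$ in probability.

The remaining arguments in the main text are deterministic consequences of these estimates. In them, $o(1)$ refers to $\alpha\to0$ and is uniform in the values of $q_0$ under discussion.

## IV. Simplification to a One-Dimensional Map

The function $\ln m$ is increasing and concave, with slope $L\rho^2/r^3$. At $r=\rho$ it vanishes and has slope $a$. Hence

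$$m(r)\le e^{a(r-\rho)}.\tag{7}$$

Differentiation also shows that $m(r)/r$ and $m'(r)$ increase on $(0,2\rho]$.

Put $\delta=\alpha^{1/6}$, and call a radius $r$ *calm* if $m(r)\le\min\{r,L\}$. We claim that if $r_0,\dots,r_t$ are calm, then

$$|r_{t+1}-\Phi(r_t)|\le2\delta,\qquad\big|\sigma_t-|1-m(r_t)|\big|\le2\delta,\qquad\Phi(r)=r+1-m(r).\tag{8}$$

To see this, write $x_t=X_t\hat b+x_t^\perp$ with $x_t^\perp\perp\hat b$. At a calm radius, (5) gives $|\zeta_t|\le\delta/2$, and (4) reads

$$x_{t+1}=(1-\beta)x_t+\hat b+\zeta_t\qquad\text{with }0\le\beta\le1 .$$

If $|x_t^\perp|\le\delta X_t$, as is the case at $t=0$, then

$$|x_{t+1}^\perp|\le\delta\big[(1-\beta)X_t+\tfrac12\big]\le\delta X_{t+1}.$$

So the orbit stays in this cone, and $|\hat x_t-\hat b|\le\delta$. Therefore $|v_t-(1-m(r_t))\hat x_t|\le3\delta/2$, which gives (8).

## V. The First Time Steps

Let $\bar r_t=\Phi^t(0)$ be the error-free orbit, and put $y_t=\bar r_t-\rho$. A dot denotes $d/d\rho$ at fixed $L$. From the formula for $m$,

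$$\dot y_{t+1}=\dot y_t-m'(\bar r_t)\,(\dot y_t-y_t/\rho),\qquad \dot y_0=-1.\tag{9}$$

Below $\rho$ the orbit climbs in steps of almost exactly one. To quantify this, assume that $a\ge1$, $0<h\le\rho/2$ and

$$\Gamma(h):=10\,a\,e^{-ah}\le1 .$$

On $[0,\rho-h]$ we then have $m\le e^{-ah}$ and $0\le m'\le8ae^{-ah}$. So $\Phi$ is 1-Lipschitz there, and its steps lie in $[\frac12,1]$.

Suppose that $-\rho\le y_\tau\le-h$ for $t_0\le\tau<t$. Summing (7) over these times gives $\sum_\tau m(\bar r_\tau)\le3e^{-ah}$. Since $m'$ increases, comparison with an integral gives

$$\sum_\tau m'(\bar r_\tau)\le m'(\rho-h)+2m(\rho-h)\le\Gamma(h).$$

Together with (9), these bounds yield

$$|y_t-y_{t_0}-(t-t_0)|\le\Gamma(h),\qquad|\dot y_t-\dot y_{t_0}|\le2\Gamma(h)(1+|\dot y_{t_0}|).\tag{10}$$

The origin of $q_c$ is now visible. The climb overshoots $\rho$ by at most about one unit, which provokes a recoil of up to roughly $e^a$. The recoil can carry the orbit out of the calm region only if it exceeds a multiple of $\rho=L/a$, and this becomes possible at $a\sim\ln L$.

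## VI. The Stationary State for $q_0>q_c$

We prove (i). Here $a\le(\ln L)/(1+\varepsilon)$ and $\rho\ge L/\ln L$, so that $4e^a\le\min\{\rho,L\}$. Define

$$r_+=m^{-1}(1+2\delta)+1+2\delta\le\rho+\rho/L+2 .$$

Concavity of $\ln m$ gives $m(r_+)\le(1+2\delta)e^{a(1+2\delta)}\le2e^a$. Since $m(r)/r$ increases, every $r\le r_+$ is calm.

By (8), $r_{t+1}\le r_t$ if $m(r_t)\ge1+2\delta$, and $r_{t+1}\le r_+$ otherwise. By induction $r_t\le r_+$ for all $t$. Thus (8) holds at all times, and $\sigma_t\le1+2e^a+2\delta\le4e^a$. This proves (i). ∎

More can be said when $a$ is bounded by a fixed constant, on which $C$ may now depend. By (7) and (8) there are two possibilities at each step:

- If $m(r_t)\le\frac12$, then $r_{t+1}\ge r_t+\frac13$.
- If $m(r_t)>\frac12$, then $r_t>\rho-1/a$ and $r_{t+1}\ge\rho-1/a-2e^a\ge\rho-C\rho/L$.

Within $3\rho+1$ steps the orbit therefore comes within $O(\rho/L)$ of $\rho$, and once there it stays there. In this region $\ln m$ has slope $a(1+O(1/L))$. The variable $n_t=m(r_t)$ then lies in $[1/C,C]$ and obeys

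$$n_{t+1}=n_t\exp[a(1-n_t+e_t)],\qquad|e_t|\le C/L.\tag{11}$$

This is the Ricker equation [11], with a small error.

## VII. Stationary Volatility for $q_0>q_c$

We first prove (iii), where $a\le2-\varepsilon$. Put $\gamma=\varepsilon/30$.

For $0<a'<2$ and $n\ne1$, the point $ne^{a'(1-n)}$ lies strictly between $n$ and $2-n$. This is the classical enveloping property [12]. It is clear for $n\ge2$, and for $n<2$ it follows from $\ln[(2-n)/n]=2\operatorname{artanh}(1-n)$.

If $|n_t-1|\ge\gamma$, then (11) is a step of this form with $a'\in[a/2,2-\varepsilon/2]$. By compactness it reduces $|n_t-1|$ by at least a positive amount independent of $t$ and $N$. If $|n_t-1|\le\gamma$, then $|n_{t+1}-1|\le6\gamma$. Hence $|n_t-1|\le6\gamma$ for all $t\ge t_0(\alpha,q_0)$.

Take $t,t'\ge t_0$, and put

$$d=x_t-x_{t'},\qquad \chi=|d|/\rho,\qquad \Delta=v_{t'}-v_t .$$

Both points lie in the cone of Section IV. So $\chi=O(1/L)$, and $1-7\gamma\le m\le1+6\gamma$ on the segment joining them. The Jacobian of $x\mapsto m(|x|)\hat x$ is symmetric, with eigenvalues $m'(r)$ and $m(r)/r$. If $Q$ denotes its average along the segment, then

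$$\Delta=Qd+\zeta_{t'}-\zeta_t,\qquad\frac1{2\rho}\le Q\le(1+7\gamma)a\le2-\frac\varepsilon2 .$$

If $g\in H_t\triangle H_{t'}$, then $|g\cdot x_t-\rho\sqrt L|\le|g\cdot d|$. By (3), $|g\cdot d|\le2\sqrt L|d|$ except with probability $2e^{-2L}$. By Lemma 1 and the Berry–Esseen theorem, $g\cdot\hat x_t$ is asymptotically standard normal. The relevant values of this variable lie within $O(L^{-1/2})$ of $\sqrt L$, where the normal density is $O(\sqrt\alpha)$. Thus $P(H_t\triangle H_{t'})\le C\sqrt{\alpha L}\,\chi+\alpha$, and (6) gives

$$|\zeta_t-\zeta_{t'}|\le C\big[\alpha^{1/4}L^{5/4}\chi^{1/2}+\alpha^{1/2}L^{3/2}\big].$$

Suppose that $\chi\ge\sqrt\alpha L^3$. The error is then at most $CL^{-1/4}\chi$, whereas $|Qd|\ge\chi/2$ and $d\cdot Qd\ge\chi|d|/2$. From $|Qd|^2\le(2-\varepsilon/2)\,d\cdot Qd$ we obtain $|\Delta|^2\le(2-\varepsilon/4)\Delta\cdot d$.

If instead $\chi<\sqrt\alpha L^3$, then $|Qd|\le2L\chi$, and so $|\Delta|\le3\sqrt\alpha L^4$. Moreover $\Delta\cdot d\ge0$ always, because by (2) it is a positive multiple of $P_N[(\mathbf 1_{H_t}-\mathbf 1_{H_{t'}})\,g\cdot d]$, whose terms are non-negative. In both cases,

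$$|\Delta|^2\le(2-\varepsilon/4)\,\Delta\cdot d+9\alpha L^8.\tag{12}$$

This is an approximate form of the co-coercivity inequality of convex optimisation.

We average (12) over $t,t'\in[t_0,t_0+T)$, writing $\langle\cdot\rangle$ for time averages. Since $x_t$ is bounded, $\langle v\rangle\to0$ as $T\to\infty$, and $\langle|\Delta|^2\rangle=2\langle|v|^2\rangle+O(\rho^2/T)$. We also have $\langle\Delta\cdot d\rangle=-2\langle v_t\cdot(x_t-\langle x\rangle)\rangle$, and

$$-2v_t\cdot(x_t-\langle x\rangle)=|v_t|^2+|x_t-\langle x\rangle|^2-|x_{t+1}-\langle x\rangle|^2 .$$

The last two terms telescope, so $\langle\Delta\cdot d\rangle=\langle|v|^2\rangle+O(\rho^2/T)$. Hence

$$\frac\varepsilon4\langle|v|^2\rangle\le9\alpha L^8+O(\rho^2/T).$$

By (i), the times before $t_0$ are negligible for large $T$. This proves (iii). ∎

We turn to (iv). The map $F$ is unimodal, has negative Schwarzian derivative, and has a repelling fixed point at $0$. For such a map, the basin of an attracting cycle is open and has full Lebesgue measure ([13], Section II.5; see [14] for the Ricker family).

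In window $k=\lfloor L/a_0\rfloor$ we have $a=a_0+o(1)$, so Section VI applies. Fix an integer $K\ge2$, independent of $\alpha$, with $\Gamma(K-1)\le1/10$, and let $t=k-K$. For $\tau\le t$ we have $y_\tau\le\tau-\rho\le-K$. By (10),

$$y_t\in[-K-2,-K],\qquad\dot y_t\le-\tfrac12 .$$

Since $\Phi$ is 1-Lipschitz during the climb, (8) gives $|r_t-\bar r_t|\le2\delta t=o(1)$. Thus $n_t=e^{a_0y_t}+o(1)$, and from this time on (11) gives $n_{\tau+1}=F(n_\tau)+o(1)$.

Choose a compact set $Y\subset[-K-2,-K]$, independent of $\alpha$ and omitting measure at most $\varepsilon/2$, such that $e^{a_0Y}$ lies in the basin. Then $y_t\in Y$ except for a set of $\rho$ of measure at most $\varepsilon$.

The cycle has arbitrarily small neighbourhoods consisting of closed intervals, each mapped by $F$ into the interior of the next. A fixed iterate of $F$ carries $e^{a_0Y}$ into the interior of such a neighbourhood. Both properties survive errors of size $o(1)$ per step. So $n_\tau$ eventually follows the cycle as closely as we wish, and (iv) follows from $\sigma_\tau=|1-n_\tau|+O(\delta)$. ∎

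## VIII. The Stationary State for $q_0<q_c$

Say that the game *escapes* at time $t$ if $r_t\le\rho+2$ and $m(r_t)\ge6\rho+6$. We first show that an escape is permanent, and then that one occurs for most $q_0$.

Assume that $\sqrt\alpha\le q_0\le\sqrt\alpha L^2$. Put $c=\sqrt{2/\pi}$, $w=q_0^{2/3}$ and $z_t=|u(t)|$. Since $\sqrt\alpha L=o(w)$, equations (4) and (5) give

$$z_{t+1}=|\psi(z_t)-z_t|+o(w),\qquad\sqrt{2\alpha}\,\sigma_t=\psi(z_t)+o(w).\tag{13}$$

For every $z\ge0$ we have

$$\psi(z)-z\le c-w/3.\tag{14}$$

This is clear for $z\ge w$, and for $z\le w$ it follows from $\psi(z)\le ce^{-w/2}$.

On the interval $I=[2q_0/\sqrt L,\;c-w/4]$ we also have $\psi(z)-z\ge w/5$. Indeed, if $z\le\alpha^{1/7}$, then $\psi(z)\ge ce^{-L/8}=c(\pi\alpha)^{1/8}$, which is much larger than $z+w$. If $z\ge\alpha^{1/7}$, then $\psi(z)\ge c-w^3\alpha^{-2/7}=c-o(w)$. Consequently

$$z_t\in I\quad\Longrightarrow\quad z_{t+1}\in[w/6,\;c-w/4]\subset I .$$

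If the game escapes at time $t$, then (4) and (5) give

$$r_{t+1}\ge m(r_t)-r_t-1-\alpha^{1/5}(1+m(r_t))\ge2\rho .$$

Together with (14), this shows that $z_{t+1}\in I$. For all $\tau\ge t+2$ we then have $z_\tau\ge w/6$, so $\psi(z_\tau)=c+O(w)$. By (13), $\pi\alpha\sigma_\tau^2=1+O(w)$, and $w=o(\alpha^{1/4})$.

It remains to prove that the game escapes by time $L-2$ for a fraction $1-\varepsilon$ of each window. Fix an integer $M$ with $(1-\varepsilon)^M\le\varepsilon/3$, and put $h=\varepsilon/(12M)$ and $K=16/h$. We only keep parameters with $\rho\ge h$, so that $q_0$ lies in the range assumed above. Note that $\rho\le L/\ln L$.

*Windows with $k+1\le L/(K\ln L)$.* Here $a\ge K\ln L$. Discard the values of $\rho$ within $h$ of an integer, which form a fraction $2h$.

For $r\le\rho-h/2$ we have $m(r)\le e^{-ah/2}\le L^{-8}$. These radii are calm, because $m(r)/r$ increases and $\rho-h/2\ge h/2$. Induction with (8) gives $r_\tau=\tau+o(1)$ for $\tau\le k+1$. Thus $\rho+h/2\le r_{k+1}\le\rho+1$, and

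$$\ln m(r_{k+1})\ge\frac L2\Big(1-\frac{\rho}{\rho+h/2}\Big)\ge\frac{ah}8\ge2\ln L .$$

The game escapes at time $k+1$.

*The remaining windows.* Now several overshoots may be needed. We use a simple version of the parameter exclusion method of interval dynamics [15]. Put $a_k=L/k$ and $\theta=(\ln L)/a_k$. We have

$$\ln L\le a_k\le2K\ln L,\qquad \theta\le1-\varepsilon,\qquad \rho\ge\frac{L}{2K\ln L}.$$

Uniformly in the window and in $|y|\le2$,

$$m(\rho+y)=(1+o(1))e^{a_ky},\qquad m'(\rho+y)=(1+o(1))\,a_k\,m(\rho+y).\tag{15}$$

We first follow the error-free orbit. A *launch* is an interval $J$ of values of $\rho$, together with a time $t_0$, such that:

- $-\rho\le y_{t_0}\le-1$ on $J$;
- $|\dot y_{t_0}|\ge1$ on $J$, and $\max_J|\dot y_{t_0}|/\min_J|\dot y_{t_0}|=1+o(1)$;
- $y_{t_0}(J)$ is a unit interval with integer endpoints, or has a length that diverges as $\alpha\to0$.

The whole window, with $t_0=0$, is a launch.

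Given a launch, let $\phi$ be the fractional part of $y_{t_0}$, and let $t=t_0-\lfloor y_{t_0}\rfloor$. For $\rho$ uniform in $J$, the variable $\phi$ is uniform on $[0,1]$ up to $o(1)$ in total variation. Discard the incomplete periods of $\phi$ at the two ends of $J$. Discard also the parameters for which $\phi$ is within $h$ of $0$, $\theta$ or $1$. This removes a fraction at most $4h+o(1)$.

For the other parameters, $y_\tau\le\phi-1\le-h$ when $t_0\le\tau<t$. Since $a_k\Gamma(h/2)=o(1)$, equations (10) and (15) give

$$y_t=\phi+o(1),\qquad m(\bar r_t)=(1+o(1))e^{a_k\phi},\qquad\dot y_t=(1+o(1))\dot y_{t_0}.$$

If $\phi\ge\theta+h$, then $m(\bar r_t)\ge\frac12L^{1+h}\ge12\rho+12$. The error-free orbit meets the escape condition, with a factor of two to spare.

If $h\le\phi\le\theta-h$, then

$$\tfrac12e^{a_kh}\le m(\bar r_t)\le2L^{1-h}\le\rho/2 .$$

The radius is calm, and the orbit drops to $y_{t+1}\in[-\rho,-1]$. Cut these parameters into intervals $J'$ on which $\phi$ varies by $a_k^{-2}$, discarding a remainder of fraction $o(1)$. By (9) and (15),

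$$\dot y_{t+1}=-(1+o(1))\,a_ke^{a_k\phi}\,\dot y_{t_0}.$$

On each $J'$ this derivative varies by a factor $1+o(1)$, and $y_{t+1}(J')$ has length at least $e^{a_kh}/2a_k\to\infty$. So $(J',t+1)$ is a new launch. The new launches occupy a fraction at most $\theta+o(1)$ of $J$.

After $M$ rounds, the fraction of the window that has been discarded or has not yet escaped is at most

$$4hM+(1-\varepsilon)^M+o(1)\le\varepsilon .$$

These rounds take at most $M(\rho+2)\le L-2$ steps.

Finally we compare with the true orbit. Let $E_\tau=|r_\tau-\bar r_\tau|$. As long as $E_\tau\le\alpha^{1/7}$, the margins above ensure that $r_\tau$ is calm before the escape, so (8) applies. A climbing step gives $E_{\tau+1}\le E_\tau+2\delta$. Each of the at most $M$ drops gives $E_{\tau+1}\le L^2E_\tau+2\delta$, by (15). By induction,

$$E_\tau\le2\delta L^{2M+1}\le\alpha^{1/7}$$

up to the escape time. Hence $m(r_t)=(1+o(1))m(\bar r_t)$ at that time, and the game itself escapes. This proves (ii) and completes the proof of the theorem. ∎

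## IX. Discussion

For a common initial valuation and small $\alpha$, a bias of order $\sqrt\alpha\,L^{3/2}/\ln L$ is enough to prevent the high-volatility state, and most smaller biases do not prevent it. As $q_0$ is lowered towards this value, the market first loses its vanishing volatility at $q_*$, through the period doubling of the Ricker map.

The number $0.242$ keeps a meaning in our equations. The radial map in (13) has a symmetric oscillation $u\mapsto-u$ when $2z=\psi(z)$. With $y=q_0^2/z^2$ this reads $2q_0^2=ye^{-y}/\pi$, which is the transcendental equation of [4]. It is solvable exactly when $q_0\le(2\pi e)^{-1/2}$. That condition decides whether the reduced map *possesses* such an oscillation. The game, however, starts at $u=0$ and advances in steps of size $\sqrt{2\alpha}$. For fixed $q_0$ it comes to rest near $|u|=q_0/\sqrt L$ and never reaches the oscillation.

The asymptotics set in slowly. At $\alpha=0.0125$, the smallest value simulated in the test of the critical valuation in [4], one has $L\approx3.2$, and our theorem makes no quantitative claim there.

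Several questions remain open. We do not know whether the exceptional sets in (ii) and (iv) can be removed, and we have not treated $q_0=0$. Part (iii) is an upper bound that carries logarithmic factors absent from the prediction $\sigma=O(\alpha^{1/2})$ of [4]. When the Ricker map has no attracting cycle, (11) still holds, but we have not determined the stationary volatility.

## Appendix A: Delocalisation of the Accumulated Bid

We use the following standard facts. An $N\times p$ matrix with $p\le N$ and independent, centred, bounded entries has operator norm $O(\sqrt N)$, in mean square and with probability tending to one [16]. For independent centred variables $X_\mu$ of total variance $s^2$, the Kolmogorov and Wasserstein distances from $\sum_\mu X_\mu$ to the matching normal law are at most $C\sum\mathbb E|X_\mu|^3/s^3$ and $C\sum\mathbb E|X_\mu|^3/s^2$ respectively (Berry–Esseen; see [17]). In the appendices, limits refer to $N\to\infty$.

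**Lemma 1.** *For fixed $\alpha\le1$, $q_0>0$ and $t$, we have $\|u(t)\|_\infty\to0$ in probability.*

**Proof.** Let $G$ and $W$ be the matrices with entries $g_j^\mu$ and $(g_j^\mu)^2-1$. We may assume that both have norm $O(\sqrt N)$ and that $|b|$ is bounded. Then $|u(t)|$ is bounded, by (2).

Following the cavity method [18], let a superscript $[\mu]$ denote the game in which entry $\mu$ of all strategies is set to zero. Define

$$D_t=\max_\mu N^{-1}\#\{j:s_j(t)\ne s_j^{[\mu]}(t)\},\qquad D_0=0 .$$

Assuming that $D_\tau\to0$ for $\tau<t$, we show that $\|u(t)\|_\infty\to0$ and $D_t\to0$.

We have

$$u_\mu(t)=\sum_{\tau<t}\frac1N\sum_j\big[\sqrt2\,\omega_j^\mu+g_j^\mu s_j(\tau)\big].$$

Replacing $s_j$ by $s_j^{[\mu]}$ changes this by at most $2\sqrt2\sum_{\tau<t}D_\tau$. After the replacement, and given all other entries, the brackets at each fixed $\tau$ are independent and uniform on $\{\pm\sqrt2\}$. Hoeffding's inequality and a union bound over $\mu$ give $\|u(t)\|_\infty\to0$.

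The other components of $u(t)-u^{[\mu]}(t)$ have Euclidean norm at most $C\sum_{\tau<t}\sqrt{D_\tau}$. Hence $\max_\mu N^{-1}|q(t)-q^{[\mu]}(t)|^2\to0$. For each $\eta\in(0,q_0/2)$ it follows that

$$D_t\le B_\eta+o(1),\qquad B_\eta=N^{-1}\#\{j:|q_j(t)|\le\eta\}.$$

It remains to show that $B_\eta$ is small. Fix $\vartheta>0$. If $|u(t)|\le\vartheta$, Chebyshev's inequality gives $B_\eta\le C\vartheta^2/q_0^2$.

Suppose now that $|u(t)|>\vartheta$. For two agents $i\ne j$ put $d_\mu=\frac12(g_i^\mu-g_j^\mu)u_\mu(t)$. Call the pair *regular* if $\sum_\mu d_\mu^2\ge\vartheta^2/4$ and $\max_\mu|d_\mu|\le\eta$. With $\lambda_\mu=u_\mu(t)^2$,

$$\sum_\mu d_\mu^2=\tfrac12|u(t)|^2+\tfrac14\big[(W\lambda)_i+(W\lambda)_j-2(G\,\mathrm{diag}(\lambda)\,G^T)_{ij}\big].$$

By the operator norm bounds, the mean square of the bracket over all pairs is at most $C|\lambda|^2\le C\|u(t)\|_\infty^2|u(t)|^2\to0$. So all but $o(N^2)$ pairs are regular.

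Fix $i\ne j$ and a history in $\{-1,1\}^t$. Consider the modified game in which both agents are forced to follow this history at times $0,\dots,t-1$. Its vector $u(t)$ depends on their strategies only through their sums. It is therefore unchanged if $(R_{i1}^\mu,R_{i2}^\mu)$ and $(R_{j1}^\mu,R_{j2}^\mu)$ are exchanged, for any $\mu$.

Condition on all strategies up to these exchanges. In the modified game, $u(t)$ and the $|d_\mu|$ are then fixed, and $q_i(t)$ is a constant plus $\sum_\mu\pm|d_\mu|$, with independent fair signs. For a regular pair, the Berry–Esseen theorem bounds the conditional probability of $|q_i(t)|\le\eta$ by $C\eta/\vartheta$.

If both agents follow the chosen history in the true game, the two games agree up to time $t$. So the expected number of regular pairs with a common history and $|q_i(t)|\le\eta$ is at most $C2^tN^2\eta/\vartheta$.

On the other hand, by Cauchy–Schwarz, the $NB_\eta$ agents with $|q_j(t)|\le\eta$ form at least $2^{-t}(NB_\eta)^2-N$ ordered pairs with a common history. Therefore

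$$\limsup_{N\to\infty}\mathbb EB_\eta^2\le C\vartheta^4/q_0^4+C4^t\eta/\vartheta .$$

Letting $\eta\to0$ and then $\vartheta\to0$ proves that $D_t\to0$. ∎

## Appendix B: Fluctuations and Mean of the Bid

**Lemma 2.** *For small fixed $\alpha$, with probability tending to one, all open half-spaces $H,H'$ (possibly empty) satisfy*

$$\big|(P_N-P)[g(\mathbf 1_H-\mathbf 1_{H'})]\big|\le C\big[L\sqrt{\alpha P(H\triangle H')}+\alpha L^{3/2}\big].$$

**Proof.** We use the relative deviation inequalities of Vapnik and Chervonenkis ([19], Theorem 5.1). Suppose that a class of sets cuts out at most $\mathcal S$ subsets from any $2N$ points. Then, with probability at least $1-8\mathcal Se^{-N\eta^2/4}$, every member $U$ satisfies

$$P(U)-P_N(U)\le\eta\sqrt{P(U)},\qquad P_N(U)-P(U)\le\eta\sqrt{P_N(U)}.$$

For intersections of at most three half-spaces, Sauer's lemma gives $\ln\mathcal S\le3(p+1)\ln[2eN/(p+1)]\le C\alpha LN$. We may thus take $\eta^2$ to be a large multiple of $\alpha L$, and obtain for all such sets

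$$|P_N(U)-P(U)|\le\eta\sqrt{P(U)}+\eta^2.\tag{B1}$$

Let $U$ be $H\setminus H'$ or $H'\setminus H$, let $\nu$ be a unit vector, and put $\ell=2\sqrt L$. Integrating (B1) for $U\cap\{g\cdot\nu>z\}$ over $0\le z\le\ell$ gives

$$\big|(P_N-P)[\min\{(g\cdot\nu)_+,\ell\}\mathbf 1_U]\big|\le\ell\big[\eta\sqrt{P(U)}+\eta^2\big].$$

This is of the required size. It remains to bound the excess $(g\cdot\nu-\ell)_+$.

By (3), its mean under $P$ is at most $e^{-2L}\le\alpha$. By (3) and (B1), it is non-zero for at most $k=\lceil C\alpha LN\rceil$ agents. There are $e^{O(kL)}$ sets of at most $k$ agents, and the unit sphere has a $\frac12$-net of size $5^p$. For a fixed set and a fixed direction, the sum of the projections of the $g_j$ exceeds $z$ with probability at most $e^{-z^2/2k}$.

A union bound shows that, with probability tending to one, every sum of at most $k$ of the vectors $g_j$ has norm at most $Ck\sqrt L$. Hence $P_N[(g\cdot\nu-\ell)_+]\le C\alpha L^{3/2}$ for all $\nu$. Applying these bounds to $\nu$ and $-\nu$, and taking the supremum over $\nu$, proves the lemma. ∎

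**Lemma 3.** *For fixed $q_0>0$, the vector $\Lambda(u)=2P[g\mathbf 1\{g\cdot u>q_0\}]$ satisfies $|\Lambda(u)-\psi(|u|)\hat u|\to0$ as $\|u\|_\infty\to0$, uniformly in the dimension.*

**Proof.** By Cauchy–Schwarz and (3), $|\Lambda(u)|\le2e^{-q_0^2/4|u|^2}$. Both vectors are therefore small when $|u|$ is small, and we may assume that $|u|\ge\vartheta$ for a fixed $\vartheta>0$.

The vector $\Lambda(u)$ is a subgradient of the convex function $f(u)=2P[(g\cdot u-q_0)_+]$. Let $f_0$ be the same function for a standard Gaussian vector. Its gradient is $\psi(|u|)\hat u$, and its Hessian is bounded by $C/q_0$.

For a unit vector $\nu$ and $0<h\le\vartheta/2$, the Wasserstein bound of Appendix A gives $|f-f_0|\le C(\|u\|_\infty+h^3/\vartheta^2)$ at both $u$ and $u+h\nu$. Therefore

$$\Lambda(u)\cdot\nu\le\frac{f(u+h\nu)-f(u)}h\le\psi(|u|)\,\hat u\cdot\nu+C\Big(\frac h{q_0}+\frac{h^2}{\vartheta^2}+\frac{\|u\|_\infty}h\Big).$$

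Take the supremum over $\nu$, with $h=\|u\|_\infty^{1/2}$. ∎
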